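# Completing Integer Matrices of Rank $r$ from $r$ Entries per Row and Column

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider a matrix of rank $r$ formed by multiplying, over the integers, two random factors with entries in $\{0,\dots,q-1\}$, where $q$ is large. We show that every set of entries that meets each row and column at least $r$ times carries almost all the entropy of the matrix. If this set is connected and the matrix is not square, it determines the matrix with high probability. For every set with at most $r$ entries per row, we give a combinatorial formula for the entropy. It follows that the least number of entries that determine an $m\times m$ matrix of rank $r\ge2$ lies between $rm$ and $rm+2$, about half its degrees of freedom. We also find the trade-off between samples and Hamming distortion.

*Index Terms*—Matrix completion, deterministic sampling, geometry of numbers

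## I. Introduction

Completion from a fixed set of entries has mostly been studied for generic real matrices, using rigidity theory and algebraic geometry [2], [3], [4]. In that setting an $m\times m$ matrix of rank $r$ requires at least $2rm-r^2$ entries, and a row with only $r$ known entries says nothing about the other rows. Having many entries in each row and column is far from sufficient. In [5], the sampled positions are viewed as a bipartite graph, and it is shown that connectivity of order $r^3$ guarantees unique completion while connectivity $r^2$ does not.

Vishwanath [1] studies a discrete model, in which the matrix is the integer product of two random $q$-ary factors. The achievability argument there rests on a much simpler criterion, equation (5) of [1]: if each row and column contains $r$ samples, then the samples have almost all the entropy $2rm\log q$ of the factors. That argument credits a sample with at most $\log q$ bits. It therefore cannot establish the criterion, whose hypothesis can be met with $rm$ samples. Over a finite field the criterion is false for this reason. The same paper raises the question of systematic sampling, and leaves achievability under distortion open.

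We prove that over the integers the criterion holds for every sampling pattern. The reason is arithmetic. An entry has size about $q^2$, so it can carry the information of two unknowns. Proving that it does so means counting integer solutions of a bilinear system that may have only half as many equations as variables, and whose graph is arbitrary.

Our main results are the following.

1) Any pattern with at least $r$ samples in each row and column leaves only $O(\log\log q)$ bits of uncertainty per row and column. Under a mild further condition it determines the matrix.
2) For any pattern with at most $r$ samples per row, the remaining uncertainty is given by a Hall-type count.
3) With systematic sampling, the optimal number of samples is determined to within two, and the optimal fraction of wrong entries with $n\le rm$ samples is $1-(n/rm)^2+O(r/m)$.

That an integer measurement can resolve more than one unknown is familiar from coin weighing [6]. In [7], special low-rank sources are recovered from fewer generic linear measurements than degrees of freedom. Our proof uses the practice of counting integer matrices through lattices [8], [9], an entropy bound in the style of Kahn [10], and Fujishige's decomposition of a submodular function [11]. Lemma 3.5 is a form of a theorem of Baker and Masser [12]. The main new step is a sharp inequality between the entropy of a set of columns and the shape of their orthogonal lattice (Lemmas 3.6–3.8).

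Section II gives the model. Section III states and proves the results on entropy and near-perfect recovery. Section IV treats distortion, and Section V lists what remains open.

## II. System Model

We begin with notation. The rank $r$ is fixed, and $k=r/2$. We write $t^+=\max(t,0)$. Constants in $O(\cdot)$ depend only on $r$. The notation $o(1)$ and the phrase "with high probability" (w.h.p.) refer to $q\to\infty$ with the sampling pattern fixed.

The source is
$$S=UV,$$
where $U$ is $m_1\times r$ and $V$ is $r\times m_2$. Their entries are independent and uniform on $\{0,\dots,q-1\}$, with $q\ge3$, and the product is over $\mathbb Z$. For $m_1=m_2$ this is the model of [1]. Put $X=(U,V)$. The rows of $U$ are $u_i$ and the columns of $V$ are $v_j$. We write $U_I$ and $V_B$ for subsets of them.

A *line* is a row or column of $S$. A *pattern* $Z$ is a set of positions, and $S_Z$ denotes the samples at those positions. The pattern is *connected* if it is connected as a bipartite graph on all the lines. For a set $A$ of lines, let $e(A)$ be the number of samples that lie in at least one line of $A$. Define
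$$\phi(Z)=\max_A\,\bigl(r|A|-2e(A)\bigr)\ \ge0.$$

Let $P_e$ be the probability that some matrix $U'V'\ne S$, with factors over the same alphabet, agrees with $S$ on $Z$. A decoder that outputs any consistent matrix errs with probability at most $P_e$. We say that $Z$ allows *near-perfect recovery* if some decoder is correct w.h.p.

## III. Near-Perfect Recovery from a Fixed Pattern

*Theorem 3.1:* Suppose that every line contains at least $r$ samples.

a) We have $H(X\mid S_Z)=O\bigl((m_1+m_2)\log\log q\bigr)$.

b) Suppose also that $Z$ is connected, and that either $m_1\neq m_2$ or some column can be deleted leaving at least $r$ samples in every row. Then $P_e\le q^{-\gamma}$ for some $\gamma=\gamma(Z)>0$ and all large $q$.

*Theorem 3.2:* Suppose that every row contains at most $r$ samples.

a) We have $H(X\mid S_Z)=\phi(Z)\log q+O(m_1\log\log q)$.

b) If $Z$ is connected and $2e(A)>r|A|$ for every nonempty set $A$ of lines, then $P_e\le q^{-\gamma}$ for some $\gamma=\gamma(Z)>0$ and all large $q$.

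c) If $m_1,m_2\ge r$ and $2e(A)<r|A|$ for some $A$, then every decoder fails w.h.p. This part holds for all patterns.

*Corollary 3.3:* Let $m>r\ge2$. The least size of a pattern that allows near-perfect recovery of an $m\times m$ source lies between $rm$ and $rm+2$.

The order $\log\log q$ cannot be improved in general. For $r=1$ and a diagonal pattern, each sample takes at most $q^2/(\log q)^c$ values, for some $c>0$ and all large $q$ [13].

**Proof:** We prove the three statements together, starting with the converse.

### A. Converse

An entry takes at most $rq^2$ values. For any set $A$ of lines, $S_Z$ is a function of the factor vectors outside $A$ and the $e(A)$ samples in $A$. It therefore takes at most
$$q^{r(m_1+m_2-|A|)}(rq^2)^{e(A)} \tag{1}$$
values. This gives the lower bound in Theorem 3.2a.

The other converse statements use Theorem 3.1a, whose proof below does not depend on them. Let $C$ be a pattern that meets $t$ lines and has at least $r$ positions in each. By Theorem 3.1a and Markov's inequality, w.h.p. the value of $S_C$ arises from only $q^{o(1)}$ of the $q^{rt}$ choices of factor vectors on these lines. Hence
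$$\text{an estimate with at most }q^{rt-1+o(1)}\text{ possible values differs from }S_C\text{ w.h.p.} \tag{2}$$
Taking $C$ to be the whole matrix and using (1) proves Theorem 3.2c. Taking $A$ to be the set of all lines then gives the lower bound in Corollary 3.3. □

### B. Achievability: Lattices and Profiles

From now on $q$ is large and entropies are taken to base $q$.

Let $\Lambda\subseteq\mathbb Z^N$, with $N\le2r$, be a lattice whose Euclidean successive minima are $q^{\lambda_1}\le\dots\le q^{\lambda_t}$. For $w\ge0$, put
$$h_\Lambda(w)=\sum_i(w-\lambda_i)^+,\qquad \tau_\Lambda(w)=\sum_{\lambda_i\le w}(1+\lambda_i).$$
We use three standard facts [8], [14].

- The covolume of $\Lambda$ is $q^{\sum\lambda_i}$, up to a constant factor.
- The number of points of $\Lambda$ in a centered ball of radius comparable to $q^w$ is $q^{h_\Lambda(w)}$, up to a constant factor.
- The integer points of a rational subspace and those of its orthogonal complement form lattices of equal covolume.

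Call an integer vector *bounded* if its coordinates have absolute value at most $q$. The *orthogonal lattice* of a set of vectors consists of all integer vectors orthogonal to them.

*Lemma 3.4:* Fix $f$ independent bounded vectors in $\mathbb Z^N$, with orthogonal lattice $\Lambda$. Fix $0\le\lambda_1\le\dots\le\lambda_t$, where $t=N-f-a$, and put $h'(w)=\sum_i(w-\lambda_i)^+$. Consider the ways of appending $a$ bounded vectors so that all $f+a$ vectors are independent, and their orthogonal lattice $\Lambda'$ has successive minima within a factor 2 of the $q^{\lambda_i}$. There are $O(q^\kappa)$ such ways, where
$$\kappa=Na-\sum_i\bigl[a(1+\lambda_i)-h_\Lambda(\lambda_i)+h'(\lambda_i)\bigr].$$

Proof: Let $W_i$ be the span of vectors realizing the first $i$ minima of $\Lambda'$. Given $W_{i-1}$, we count the choices of $W_i$. The space $W_{i-1}$ contains at least a constant times $q^{h'(\lambda_i)}$ points of $\Lambda$ of length at most $q^{\lambda_i}$. Translating them by the $i$th minimal vector gives as many points of $\Lambda\cap(W_i\setminus W_{i-1})$, of length at most $3q^{\lambda_i}$. Different choices of $W_i$ share no such point. So there are $O(q^{h_\Lambda(\lambda_i)-h'(\lambda_i)})$ choices.

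The space $W_t$ determines $\Lambda'$. The orthogonal lattice of $\Lambda'$ has rank $f+a$ and covolume comparable to $q^{\sum\lambda_i}$. All its minima are $O(q)$, since it contains $f+a$ independent bounded vectors. It therefore contains $O(q^{N-\sum(1+\lambda_i)})$ bounded vectors, and each appended vector is one of them. □

Let $\delta>0$ be small. Call a set $J$ of at most $r$ columns *good* if two conditions hold:

- The vectors $v_j$, $j\in J$, are independent.
- For every $F\subseteq J$ of size $0<f<r$, no nonzero integer vector of length at most $q^{f/(r-f)-\delta}$ is orthogonal to $V_F$.

*Lemma 3.5:* For uniform $V$, a given $J$ fails to be good with probability $O(q^{-\delta}\log^r q)$.

Proof: Dependence has probability $O(1/q)$. For the second condition, apply Lemma 3.4 with $\Lambda=\mathbb Z^r$, $a=|F|$ and $t=r-a$. Put $\Delta=\sum\lambda_i$. Hadamard's inequality gives $\Delta\le a+O(1/\log q)$. Also $\sum_ih'(\lambda_i)\ge\Delta-t\lambda_1$. Thus
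$$\kappa=ra-t(a-\Delta)-\sum_ih'(\lambda_i)\le ra-(a-t\lambda_1)+O(1/\log q).$$
If $\lambda_1\le a/t-\delta$, then $q^\kappa=O(q^{ra-\delta})$. Now sum over the $O(\log^rq)$ dyadic ranges of the minima. □

Now let $X'=(U',V')$ be a second pair of factors. In $\mathbb Z^{2r}$, put
$$x_i=(u_i,u_i'),\qquad y_j=(v_j,-v_j').$$
The two products agree at $(i,j)$ exactly when $x_i\cdot y_j=0$. For a set $F$ of columns, let $\Lambda_F$ be the orthogonal lattice of $y_F=(y_j)_{j\in F}$, with functions $h_F$ and $\tau_F$. Change variable to $s=rw/(1+w)\in[0,r)$ and define
$$\pi_F(s)=2-\frac{\tau_F(w)}r,\qquad \eta_F(s)=\int_0^s(\pi_F-1).$$
Integrating term by term gives
$$\eta_F(s)=\frac{rw-h_F(w)}{1+w},\qquad\text{so that}\qquad h_F(1)=r-2\eta_F(k). \tag{3}$$
If the vectors $y_F$ are independent, letting $w\to\infty$ shows that $\int_0^r\pi_F=|F|$.

Suppose that $F\subseteq F'$, that $|F'\setminus F|=a$, and that the vectors $y_{F'}$ are independent. Take $\Lambda=\Lambda_F$ in Lemma 3.4, and take the $\lambda_i$ from $\Lambda_{F'}$. By (3), the $i$th bracket in $\kappa$ equals $(1+\lambda_i)\int_{s_i}^r(\pi_{F'}-\pi_F)$, where $s_i=r\lambda_i/(1+\lambda_i)$. Summing over $i$ gives
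$$\kappa=ra+r\int_0^r(\pi_{F'}-1)(\pi_{F'}-\pi_F). \tag{4}$$

A *profile of width* $f$ is a nonincreasing function $\pi:(0,r)\to[0,2]$ that vanishes on $(f,r)$ and has integral $f$. The associated function $\eta(s)=\int_0^s(\pi-1)$ is concave. It vanishes at $0$ and $f$, so it is nonnegative on $[0,f]$.

*Lemma 3.6:* Let $\delta\ge1/\log q$, let $J$ be good, and let $F_0\subseteq F_1\subseteq F_2\subseteq J$. There are profiles $\pi_0\le\pi_1\le\pi_2$ of widths $f_l=|F_l|$ with $\|\pi_l-\pi_{F_l}\|_1=O(\delta)$.

Proof: We first show that $\pi_F\le\pi_{F'}+O(\delta)$ when $F\subseteq F'$. For a lattice $\Gamma$, put $\nu(\Gamma)=\operatorname{rank}\Gamma+\log_q\operatorname{covol}\Gamma$. Let $\Gamma$ consist of the points of $\Lambda_F$ in the span of its vectors of length at most $q^w$. Then $\nu(\Gamma)=\tau_F(w)+O(\delta)$.

Intersecting with a hyperplane $y_j^\perp$ either changes nothing, or lowers the rank by one and multiplies the covolume by at most $|y_j|=O(q)$. So $\nu(\Gamma\cap\Lambda_{F'})\le\tau_F(w)+O(\delta)$. On the other hand, $\Gamma\cap\Lambda_{F'}$ contains every vector of $\Lambda_{F'}$ of length at most $q^w$. So $\nu(\Gamma\cap\Lambda_{F'})\ge\tau_{F'}(w)-O(\delta)$. This proves the claim. Since $\pi_\emptyset=0$, it also gives $\pi_F\ge-O(\delta)$.

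Next let $F\subseteq J$ have size $0<f<r$, and take $w=f/(r-f)-\delta$. By goodness, a vector of $\Lambda_F$ of length at most $q^w/2$ is determined by its last $r$ coordinates. Thus $h_F(w)\le rw+O(\delta)$, and (3) gives $\eta_F(f)\ge-O(\delta)$. As $\int_0^r\pi_F=f$, we obtain $\int_f^r|\pi_F|=O(\delta)$.

It follows that the functions
$$\hat\pi_l=\max_{l'\le l}\,\pi_{F_{l'}}^+\mathbf 1_{(0,f_{l'})}$$
are within $O(\delta)$ of the $\pi_{F_l}$ in $L^1$. They have all the required properties except that their integrals are $f_l+O(\delta)$. Put
$$\pi_l=(1-K\delta)\hat\pi_l+2K\delta\,\mathbf 1_{(0,p_l)},$$
with $p_l$ chosen to make the integral $f_l$. For a large constant $K$ we have $|p_l-f_l/2|<1/4$, and $p_l=0$ if $f_l=0$. So the $p_l$ are nondecreasing and $0\le p_l\le f_l$, as required. □

*Lemma 3.7:* Let $\pi_0\le\pi_1\le\pi_2$ be profiles of widths $f_0\le k<f_1\le f_2\le r$. Put $b_l=\int(\pi_l-1)(\pi_l-\pi_{l-1})$. Then
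$$\eta_2(k)\ge\frac{f_1-k}{f_1-f_0}\,b_1+b_2.$$

Proof: Put $a=f_1-f_0$, $c=f_1-k$ and $\theta=b_1^+c/a$. The first step is to show that
$$\eta_1\ge\theta\quad\text{on }[c,k]. \tag{5}$$
Let $c^*=\min(a,f_1/2)$. We have $c\le c^*$ and $k=f_1-c$. By concavity, it suffices to show that $\eta_1\ge b_1c^*/a$ at both $c^*$ and $f_1-c^*$. Write $\psi=\pi_1-1$.

Suppose that $a\ge f_0$, so that $c^*=f_1/2$. Let $t=\psi(c^*)$. Then $(\psi-t)(\psi-1)\le0$ on $(0,c^*)$, and $(\psi-t)(\psi+1)\le0$ on $(c^*,f_1)$. Integrating and using $\eta_1(f_1)=0$ gives
$$\int_0^{f_1}\psi^2\le2\eta_1(c^*).$$
Both $\psi$ and $\pi_0$ are nonincreasing. Chebyshev's integral inequality on $(0,f_0)$ and concavity give
$$\int\psi\pi_0\ge\eta_1(f_0)\ge(f_0/c^*)\,\eta_1(c^*).$$
Hence $b_1=\int_0^{f_1}\psi^2-\int\psi\pi_0\le(a/c^*)\eta_1(c^*)$.

Suppose instead that $a<f_0$. We need $b_1\le\eta_1(a)$ and $b_1\le\eta_1(f_0)$. The function $G=\eta_1-\eta_0$ is nondecreasing from $0$ to $a$, and $G(s)\le\eta_1(s)\le s$ on $[0,f_0]$. So $G(s)\le\min(s,a)$ everywhere. As $\psi$ is nonincreasing,
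$$b_1=\int\psi\,dG\le\int_0^a\psi=\eta_1(a).$$
If $\psi(f_0)\ge0$, then $\eta_1(a)\le\eta_1(f_0)$. If $\psi(f_0)<0$, then $b_1\le G(f_0)=\eta_1(f_0)$. This proves (5).

The second step is to show that $b_2\le\eta_2(k)-\theta$. Now write $\psi=\pi_2-1$ and $G=\eta_2-\eta_1$, so that $b_2=\int\psi\,dG$. If $\psi(k)\le0$, then $b_2\le G(k)\le\eta_2(k)-\theta$.

Otherwise $\psi>0$ on $(0,k]$. Put $g=\eta_2(c)-\theta$. By (5), $0\le G(c)\le g$, and $G(s)\le g+s-c$ on $[c,k]$. Moreover $G\le f_2-f_1\le k-c$ everywhere. Thus
$$G(s)\le g+(\min(s,k)-c)^+\quad\text{for all }s.$$
Let $s(t)$ be the length of the interval on which $\psi>t$. Then
$$b_2\le\int\psi^+dG=\int_0^1G(s(t))\,dt\le g+\int_c^k\psi=\eta_2(k)-\theta.\qquad\square$$

### C. Achievability: Entropy Bounds

Let $d_i$ be the number of samples in row $i$. For a set $A$ of columns, let $d_i(A)$ be the number of those samples in $A$, and define
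$$\Phi(A)=r|A|-2\sum_i\min\bigl(\min(d_i,r)-k,\ d_i(A)\bigr).$$

The next lemma allows $X$ to be slightly nonuniform. We assume that no value of $X$ has more than $q^\sigma$ times its uniform probability, where $\sigma\ge0$ is small. This assumption passes to any subset of the factor vectors. Set
$$\delta=\sigma+(r+1)\frac{\log\log q}{\log q}.$$
By Lemma 3.5, each set of at most $r$ columns is good with probability $1-O(\delta)$.

*Lemma 3.8:* Let $Z$ be any pattern. Let $X'$ be any random pair of factors with the same samples as $X$. There are numbers $\beta_j\in[0,1]$, one for each column, such that for every set $B$ of columns,
$$r\sum_{j\in B}\beta_j\le H(V_B'\mid V_B)+\sigma|B|,\qquad H(V'\mid V)\le r\sum_j\beta_j+\sigma. \tag{6}$$
Moreover, with $A_t=\{j:\beta_j>t\}$,
$$H(X'\mid X)\le\int_0^1\Phi(A_t)\,dt+\sigma+O(\delta m_1). \tag{7}$$

Proof: We divide the columns into levels, as in [11]. Start with $T_0=\emptyset$. Choose a nonempty set $B$, disjoint from $T_{l-1}$, that minimizes $H(y_B\mid y_{T_{l-1}})/|B|$. Give each $j\in B$ this minimum as its value $\rho_j$, and put $T_l=T_{l-1}\cup B$. Continue until every column has a value.

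By minimality, the values are nondecreasing from level to level. They lie in $[r-\sigma,2r]$ and sum to $H(V,V')$. The chain rule over the levels gives
$$H(y_B\mid y_F)\ge\sum_{j\in B}\rho_j\qquad\text{if }F\subseteq T_l\text{ and }B\cap T_l=\emptyset. \tag{8}$$
Put $\beta_j=(\rho_j/r-1)^+$. Then $\rho_j\le r(1+\beta_j)\le\rho_j+\sigma$, and (6) follows.

We claim that every set $J$ of $d\le r$ columns satisfies
$$\mathbb E\,h_J(1)\le r-2\int_0^1\min(d-k,\ |J\cap A_t|)\,dt+O(\delta). \tag{9}$$
Outcomes in which $J$ is not good contribute $O(\delta)$. If $d\le k$, Lemma 3.6 gives $\eta_J(k)=d-k+O(\delta)$ on good outcomes, and (3) proves the claim.

Let $d>k$, and let $l$ be the first level with $|J\cap T_l|>k$. Put
$$F_0=J\cap T_{l-1},\qquad F_1=J\cap T_l,\qquad F_2=J.$$
On good outcomes, take the profiles of Lemma 3.6 and the numbers $b_1,b_2$ of Lemma 3.7. On other outcomes put $b_1=b_2=0$.

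Fix $p\in\{1,2\}$. It costs $O(\delta)$ in entropy to reveal whether $J$ is good and, if it is, the dyadic ranges of the minima of $\Lambda_{F_p}$. Given this information and $y_{F_{p-1}}$, Lemma 3.4 and (4) bound the number of possible values of $y_{F_p}$. Hence
$$H(y_{F_p}\mid y_{F_{p-1}})\le r|F_p\setminus F_{p-1}|+r\,\mathbb E b_p+O(\delta).$$
Comparing with (8) gives $\mathbb Eb_p\ge\sum_{j\in F_p\setminus F_{p-1}}\beta_j-O(\delta)$. Let $\beta$ be the common value of $\beta_j$ on level $l$. Lemma 3.7 now yields
$$\mathbb E\,\eta_J(k)\ge(|F_1|-k)\beta+\sum_{j\in J\setminus F_1}\beta_j-O(\delta).$$
Splitting the integral in (9) at $t=\beta$ shows that it equals the main term here. So (3) proves (9).

For row $i$, let $J_i$ consist of the $\min(d_i,r)$ sampled columns with the largest $\beta_j$. The vector $x_i$ is a bounded vector of $\Lambda_{J_i}$, so
$$H(x_i\mid y_{J_i})\le\mathbb E\,h_{J_i}(1)+O(\delta). \tag{10}$$
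Finally,
$$H(X,X')\le r\sum_j(1+\beta_j)+\sum_iH(x_i\mid y_{J_i}).$$
Insert (9) and (10), and subtract $H(X)\ge r(m_1+m_2)-\sigma$, to obtain (7). □

Take $X$ uniform, and fix a set $B$ of columns. Let $X'$ be a conditionally independent copy of $X$ given $(S_Z,V_B)$. Then $H(X'\mid X)=H(X\mid S_Z,V_B)$. By (6), $\beta_j=0$ on $B$. So for every pattern,
$$H(X\mid S_Z,V_B)\le\max_{A\cap B=\emptyset}\Phi(A)+O(\delta m_1). \tag{11}$$

*Proof of Theorem 3.2a:* Fix a set $A$ of columns, and choose which rows to add to it in the definition of $\phi$. Row $i$ contributes $r-2d_i$ if it is added, and $-2d_i(A)$ otherwise. The better choice contributes $-2\min(d_i-k,d_i(A))$. Since all $d_i\le r$, this shows that $\max_A\Phi(A)=\phi(Z)$. Now use (11) with $B=\emptyset$. □

When every row has at least $r$ samples, the function $\Phi$ becomes
$$\Phi(A)=r|A|-2\sum_i\min(k,d_i(A)).$$
Given a set $A$ of columns, consider the subpattern on the remaining columns and on the rows with $d_i(A)<k$. Write $\Phi_A$ for its function $\Phi$. Each of these rows keeps at least $r-d_i(A)>k$ samples. Comparing row by row, for every $A'$ disjoint from $A$,
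$$\Phi_A(A')\le r|A'|-2\sum_i\min\bigl((k-d_i(A))^+,\,d_i(A')\bigr)=\Phi(A\cup A')-\Phi(A). \tag{12}$$

*Proof of Theorem 3.1a:* We apply (11) once to a subpattern and once to the transpose. Let $A$ maximize $\Phi$, and let $I=\{i:d_i(A)<k\}$. By (12), $\Phi_A\le0$. So (11) gives $H(U_I\mid S_Z)=O(\delta m_1)$.

Let $C$ be a set of rows disjoint from $I$. Write $c_j$ for the number of samples of column $j$ in $C$, and put $A_1=\{j\in A:c_j\ge k\}$. Since $\Phi(A)\ge\Phi(A\setminus A_1)$,
$$k|A_1|\ge\sum_{i\in C}\bigl(k-d_i(A\setminus A_1)\bigr)=k|C|-\sum_{j\in A\setminus A_1}c_j.$$
Hence $r|C|-2\sum_j\min(k,c_j)\le0$. The transposed form of (11) now gives $H(X\mid S_Z,U_I)=O(\delta m_2)$. Adding the two bounds completes the proof. □

### D. Achievability: Uniqueness

Fix a pattern, and suppose that no $\gamma>0$ gives $P_e\le q^{-\gamma}$ for all large $q$. Then $P_e=q^{-\sigma}$ with $\sigma\to0$ along some sequence $q\to\infty$. Condition $X$ on the error event, and choose $X'$ with the same samples and $U'V'\ne UV$. Lemma 3.8 applies to every subpattern and to its transpose, with $\delta\to0$.

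Pass to a subsequence along which all the entropies $H(V'_B\mid V_B)$ and $H(U'_I\mid U_I)$ converge. Call a set $B$ of columns *locked* if $H(V_B'\mid V_B)\to0$, and define locked sets of rows in the same way. Unions of locked sets are locked. So there is a largest locked set $B_0$ of columns, and a largest locked set $I_0$ of rows.

Call a rational vector or matrix *small* if its numerators and denominators have size at most $q^{o(1)}$. A fixed nonzero vector is orthogonal to a given $u_i$ or $v_j$ with probability at most $q^{\sigma-1}$. Hence, w.h.p.,
$$\text{no small nonzero vector is orthogonal to any }u_i\text{ or }v_j. \tag{13}$$

*Lemma 3.9:* Suppose that row $i$ is sampled in every column of a set $J\subseteq B_0$, where $k<|J|\le r$. Then w.h.p. there is a small $M\in GL_r(\mathbb Q)$ such that
$$u_i'=u_iM^{-1},\qquad v_j'=Mv_j\quad(j\in J).$$
In particular, $i\in I_0$.

Proof: We have
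$$H(x_i\mid y_J)\ge H(u_i\mid V_{B_0})-H(V'_{B_0}\mid V_{B_0})=r-o(1).$$
As in (10), this gives $\mathbb Eh_J(1)\ge r-o(1)$, so $\mathbb E\eta_J(k)\le o(1)$. On good outcomes, $\eta_J$ is uniformly within $o(1)$ of a nonnegative concave function on $[0,|J|]$. The point $k$ is interior to this interval. It follows that w.h.p. $\eta_J=o(1)$ on the whole interval.

By (3), $h_J(w)=rw+o(1)$ on $[0,w_1]$ for some fixed $w_1>1$. The function $h_J$ is convex with integer slopes. So exactly $r$ minima of $\Lambda_J$ are $q^{o(1)}$, and any others are at least $q^{w_1-o(1)}$. The first $r$ minimal vectors span a space $W\subseteq\mathbb Q^r\oplus\mathbb Q^r$ that has a small basis and contains the bounded vector $x_i$.

If $W$ contained a nonzero vector $(z,0)$, it would contain a small one, by Cramer's rule. Then $z$ would be orthogonal to $v_j$ for $j\in J$, contrary to (13). If $W$ did not project onto the first summand, $u_i$ would be orthogonal to a small nonzero vector, again contrary to (13).

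Thus $W=\{(zM,z):z\in\mathbb Q^r\}$ with $M$ small and invertible. The two identities say that $x_i\in W$ and $y_j\perp W$. There are only $q^{o(1)}$ possible $M$, so $H(u_i'\mid u_i)\to0$. □

*Lemma 3.10:* If $Z$ is connected and every row has more than $k$ samples, then $B_0$ does not contain all the columns.

Proof: Suppose that it does. By Lemma 3.9, w.h.p. each sampled position $(i,j)$ has a small matrix $M_{ij}$ with $u_i'=u_iM_{ij}^{-1}$ and $v_j'=M_{ij}v_j$. By (13), positions in a common line have the same matrix. By connectedness, all the matrices are equal. Hence $U'V'=UV$, contrary to the choice of $X'$. □

*Lemma 3.11:* Consider a subpattern with column set $B$, in which every row has at least $k$ samples. Let $B'\subseteq B$ be locked, possibly empty. If the function $\Phi$ of the subpattern is negative on every nonempty subset of $B\setminus B'$, then $B$ is locked.

Proof: Apply Lemma 3.8 to the subpattern. By (6), $\beta_j\to0$ on $B'$. The function $\Phi$ is integer valued, and $\Phi(\emptyset)=0$. So (7) gives $0\le-\max_j\beta_j+o(1)$. By (6), $B$ is locked. □

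It remains to contradict Lemma 3.10 under each of our hypotheses.

*Proof of Theorem 3.2b:* The hypothesis gives $d_i>k$ for every row, and $\Phi(A)<0$ for every nonempty set $A$ of columns. By Lemma 3.11, the set of all columns is locked. □

*Proof of Theorem 3.1b:* Let $\bar B$ and $\bar I$ be the complements of $B_0$ and $I_0$. We claim that
$$\Phi(\bar B)\ge0. \tag{14}$$
Let $A$ be a largest maximizer of $\Phi$ among the subsets of $\bar B$. By (12), $\Phi_A$ is negative on every nonempty subset of $\bar B\setminus A$. By Lemma 3.11, the complement of $A$ is locked. So $A=\bar B$, and $\Phi(\bar B)\ge\Phi(\emptyset)=0$. This argument uses only that every row has at least $r$ samples.

By Lemma 3.9, a row of $\bar I$ has at most $k$ samples in $B_0$, and hence at least $k$ in $\bar B$. So (14) reads
$$r\bigl(|\bar B|-|\bar I|\bigr)\ge2\sum_{i\in I_0}\min\bigl(k,d_i(\bar B)\bigr).$$
The transposed inequality also holds. Together they show that $|\bar B|=|\bar I|$, and that no sample joins $I_0\cup B_0$ to $\bar I\cup\bar B$. By connectedness and Lemma 3.10, $I_0$ and $B_0$ are empty. Hence $m_1=m_2$.

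By hypothesis, we can then delete a column and leave at least $r$ samples in every row. The remaining pattern has no nonempty locked set of columns. For this pattern, (14) gives $r(m_2-1)-rm_1\ge0$, which is false. □

*Proof of Corollary 3.3:* In the first $m-1$ rows and columns, sample $r$ cyclically consecutive diagonals. This band has $r$ samples in each line, and it is connected because $r\ge2$. Add $\lfloor k\rfloor+1$ samples in the last row and as many in the last column, avoiding the corner. The total is at most $rm+2$.

A set $A$ of lines of the band meets at least $k|A|$ samples of the band. Equality holds only if $A$ is empty or contains all its lines. So the band together with the last row satisfies the strict inequalities of Theorem 3.2b. By Lemma 3.11, the first $m-1$ columns form a locked set.

Lemma 3.9 then puts every row in $I_0$, and its transpose puts the last column in $B_0$. This contradicts Lemma 3.10, so the pattern allows near-perfect recovery. □

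## IV. Reconstruction under Hamming Distortion

We now allow some entries of the reconstruction $\hat S$ to be wrong. Theorem 3.1a holds for every pattern, so we can apply it to the set of entries that the decoder gets right.

*Theorem 4.1:* Let the source be $m\times m$, with $m>r\ge2$, and let $n\le rm$.

a) Any decoder that uses $n$ samples, even adaptively chosen ones, w.h.p. gets at most $(n/r)^2+2rm$ entries right.

b) Some pattern of at most $n$ samples allows at least $(n/r)^2-2rm$ entries to be recovered w.h.p.

**Proof:** For the converse, start with the positions at which $\hat S=S$. Repeatedly delete any line that contains fewer than $r$ of them. This removes fewer than $2rm$ positions. What remains is a pattern $C$ on some number $t$ of lines, with at least $r$ positions in each and at most $t^2/4$ in total.

The decoder has at most $(rq^2)^n$ possible outputs. By (2) and a union bound over $C$, w.h.p. we have $rt\le2n$. This proves part a.

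For achievability, put $\ell=\lfloor(n-2)/r\rfloor$, so that $n/r-2\le\ell<m$. If $\ell>r$, Corollary 3.3 recovers an $\ell\times\ell$ submatrix, and $\ell^2\ge(n/r)^2-4m$. If $\ell\le r$, then $(n/r)^2\le(r+2)m\le2rm$, and there is nothing to prove. □

*Remark 4.2:* As $q\to\infty$, the least achievable fraction of wrong entries is therefore
$$1-\Bigl(\frac n{rm}\Bigr)^2+O\Bigl(\frac rm\Bigr).$$
Remark 4.1 of [1] raises the possibility that very few samples suffice when $Dm^\beta$ errors are allowed and $\beta\ge1$. Theorem 4.1 shows that $rm$ samples are still needed, to leading order in $m$, for every $\beta<2$.

## V. Conclusion

For integer factors over a large alphabet, $r$ samples in each row and column capture almost all the entropy of a rank-$r$ matrix, wherever they are placed. This determines the cost of systematic sampling, both for near-perfect recovery and under Hamming distortion.

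We conjecture that $H(X\mid S_Z)=(\phi(Z)+o(1))\log q$ for every pattern. We have proved this when all lines have at least $r$ samples, and when all rows, or all columns, have at most $r$. The general case remains open. Our entropy bounds are uniform in the size of the matrix, but the uniqueness statements require $q$ to be large in terms of the pattern. We also give no efficient decoder.
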